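\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newcommand{\R}{\mathbb{R}}
\newcommand{\mc}[1]{\mathcal{#1}}
\newcommand{\diag}{\mathrm{diag}}
\newcommand{\sat}{\mathrm{sat}}
\newcommand{\trace}{\mathrm{trace}}
\DeclareMathOperator*{\argmin}{argmin}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}

\title{Spare actuators for passive fault-tolerant control:\\ Repeated unstable modes under intermittent faults}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A passive fault-tolerant controller acts without knowing which actuators are currently at fault. Recent synthesis methods certify such controllers against one faulty actuator, whose identity may change at every sample. We determine how many spare actuators this guarantee, and its extension to $k$ faults, requires for a discrete-time plant with $n$ identical modes of growth factor $a>1$ and a freely chosen input matrix. If the current fault is known, $k$ spares suffice. If it is not, then for fixed $a$ and all $k\ge2$ the least number of spares is $\Theta(k+k\log(1+n/k))$. A single fault behaves differently: for $n\ge2$, one spare suffices exactly when $a\le2$, while $\Theta(\log n)$ spares are needed for each fixed $a>2$. We also find the order of the count as $a$ approaches these thresholds. The lower bounds hold for every causal controller that keeps state and input within a multiple of a small initial state, even if it knows all past faults. They extend to nonlinear plants whose linearisation has a repeated real unstable eigenvalue, and they rest on showing that fault tolerance forces a null space property of the kind used in compressed sensing. The upper bounds are attained by static nonlinear feedback.
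\end{abstract}

\section{Introduction}

An autonomous system that must outlive an actuator fault needs more actuators than its nominal task requires. Each spare adds mass and cost, and their number is fixed before the controller is designed. If there are too few, no improvement of the synthesis algorithm can produce a valid controller.

The required number depends on what the controller knows. An ideal active scheme is told which actuators have failed before it acts, and so only needs the remaining ones to control the plant. A passive fault-tolerant control (PFTC) scheme must choose one input that is acceptable for all admissible faults. The same is true of an active scheme whose diagnosis arrives one sample late, if faults are intermittent. This paper quantifies the difference in hardware between the two situations.

\medskip\noindent\textbf{Related work: }
Our starting point is the method of Masti, Grande, Peruffo and Fabiani \cite{MGPF}, which builds on \cite{MFGB}. It uses counterexamples to find a saturated linear gain and a quadratic Lyapunov function common to all fault modes. The fault may vary arbitrarily in time, but affects at most one actuator at once. That restriction is motivated there by the rarity of faults, and scaling to larger models is left for future work. We study the limits on both extensions.

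For permanent faults, actuator counts follow from rank tests \cite{Pequito,BJ,WD}. In particular, an eigenvalue of geometric multiplicity $m$ calls for $m+k$ actuators if any $k$ may fail \cite{BJ}. In a different model, where a faulty actuator produces uncontrolled inputs, a driftless system with $n$ states needs $2n+1$ actuators to withstand one fault \cite{BO}. We know of no published lower bound for intermittent outages in which the number of spares grows with $m$. Such a bound cannot be read off an analysis of linear gains, since nonlinear feedback can be strictly stronger under uncertainty \cite{BM,SHW}.

Our tools come from set invariance \cite{BlM} and from compressed sensing. The null space property \cite{CDD} in $\ell_1$ is known to require order $k\log(n/k)$ measurements, and we adapt the packing proof of \cite{DIPW,FPRU}. For general norms, \cite{BIPRW} bounds the number of measurements through the doubling dimension of the sparse vectors. In our problem the norm is produced by an unknown controller, and we handle it with Lozanovskii's factorisation \cite{Loz}. The constructions use the width estimate of Kashin, Garnaev and Gluskin \cite{Kashin,GG} and the coherence estimate of \cite{GN}. The idea of spreading a vector over a frame so that the loss of a few coefficients does little harm is taken from \cite{LV}.

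\medskip\noindent\textbf{Contribution: }
Let $r^*(n,k,a)$ be the least number of actuators beyond $n$ with which the drift $x\mapsto ax$ on $\R^n$ can be kept stable under $k$ intermittent faults (Definition~\ref{def:tol}). Set $a_1=2$ and $a_k=1$ for $k\ge2$, and define, for $a>a_k$,
\begin{equation}\label{eq:L}
L(n,k,a):=k+\frac{k\log(1+n/k)}{\log\bigl(2+\frac1{a-a_k}\bigr)} .
\end{equation}
Our main result, Theorem~\ref{thm:main}, states that
\[
L(n,k,a)/37\;\le\; r^*(n,k,a)\;\le\; Ca^2L(n,k,a)
\]
with an absolute constant $C$. The bounds match in $n$, $k$ and $a-a_k$ as long as $a$ is bounded. They concern the spares alone: for fixed $a$ and $k=o(n)$ the total number of actuators is $n+o(n)$, so an estimate of the total up to a constant factor would not detect them. In more detail:
\begin{itemize}
\item[$i)$] the lower bound holds for every input matrix and every causal policy. It also holds for nonlinear plants, with $n$ replaced by the geometric multiplicity of a real eigenvalue of modulus $a$ of the linearisation;
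\item[$ii)$] for $k\ge2$, one constant input matrix attains the upper bound for all drifts with $\|f(x)\|\le a\|x\|$, by static feedback;
\item[$iii)$] for $k=1$ and $n\ge2$, one spare suffices if and only if $a\le2$;
\item[$iv)$] for $k=2$ and a fixed number $r\ge2$ of spares, the largest tolerable growth factor is $1+\Theta(n^{-1/(r-1)})$.
\end{itemize}
For these plants, the single-fault setting of \cite{MGPF} is therefore the only one in which a bounded number of spares can protect arbitrarily many modes of a fixed growth factor.

We state the problem in \S\ref{sec:problem} and prove the bounds in \S\ref{sec:bounds}. In \S\ref{sec:case} we apply them to a sampled plant and compare with saturated linear gains.

\subsubsection*{Notation}
We write $\|\cdot\|$ for the Euclidean norm and its operator norm, $e_j$ for the coordinate vectors and $\mathbf 1$ for the all-ones vector. Logarithms are natural. For an index set $S$ with complement $S^c$, the vector $v_S$ equals $v$ on $S$ and zero elsewhere, and $\|v\|_{(k)}:=\max_{|S|\le k}\|v_S\|$. A vector is $k$-sparse if it has at most $k$ nonzero entries. A norm is \emph{absolute} if it depends only on the moduli of the entries. Passing from $v$ to $v_S$ does not increase an absolute norm, and the dual of an absolute norm is absolute. The \emph{volume bound} is the standard fact that the unit ball of an $r$-dimensional normed space contains at most $(1+2/\varepsilon)^r$ points at mutual distance at least $\varepsilon$.

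\section{Problem formulation and preliminaries}\label{sec:problem}

\subsection{System description}

We study the control-affine model of \cite{MGPF} with multiplicative faults,
\begin{equation}\label{eq:sys}
x(t+1)=f(x(t))+g(x(t))\,\diag(\phi(t))\,u(t),\qquad x(t)\in\R^n,\quad u(t)\in\R^p .
\end{equation}
Here $f(0)=0$, the map $f$ is differentiable at the origin with Jacobian $A$, and $g$ is continuous at the origin with $B:=g(0)$. We call $B$ the \emph{layout}. The efficiencies $\phi(t)$ form an arbitrary sequence in
\[
\Phi_k:=\{\phi\in[0,1]^p \mid \phi_j\neq1\text{ for at most }k\text{ indices }j\},\qquad k\ge1 .
\]
The fault set of \cite{MGPF} is $\Phi_1$. A \emph{causal policy} chooses $u(t)$ as any function of $t$, of $x(0),\dots,x(t)$ and of $\phi(0),\dots,\phi(t-1)$.

\begin{definition}\label{def:tol}
System \eqref{eq:sys} is \emph{$k$-tolerant} if there are a causal policy and constants $\delta,M>0$ such that
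\[
\|x(t)\|+\|u(t)\|\le M\|x(0)\|
\]
for all $t\ge0$, all $\|x(0)\|\le\delta$ and all fault sequences in $\Phi_k$.
\end{definition}

Convergence is not required, and saturation at any positive level is avoided by reducing $\delta$. The property holds whenever a law $u=\sat(Kx)$ strictly contracts a common quadratic Lyapunov function along all linearised fault modes, which is the certificate sought in \cite{MGPF}. A lower bound under Definition~\ref{def:tol} thus applies to that method. It equally applies to extensions with richer Lyapunov functions, with memory, or with delayed diagnosis, provided they meet the same linear bound.

Our benchmark is the plant with $n$ identical modes,
\begin{equation}\label{eq:bench}
x(t+1)=ax(t)+B\,\diag(\phi(t))\,u(t),\qquad a>1 .
\end{equation}
We let $r^*(n,k,a)$ be the least $r$ for which some $B\in\R^{n\times(n+r)}$ makes \eqref{eq:bench} $k$-tolerant. If $\phi(t)$ were known at time $t$, then $r=k$ would suffice: choose $B$ with every $n$ columns independent, and cancel the state with $n$ healthy actuators.

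\subsection{Reformulation as an invariance problem}

A scaling limit removes both the nonlinearity of the plant and the memory of the policy.

\begin{lemma}\label{lem:inv}
If \eqref{eq:sys} is $k$-tolerant, there is a compact set $\mc R$ with $\{\|x\|\le1\}\subseteq\mc R\subseteq\{\|x\|\le M\}$ and the following property. For each $x\in\mc R$ there is an input $u$, called \emph{admissible at $x$}, such that
\[
Ax+B\,\diag(\phi)u\in\mc R\quad\text{for all }\phi\in\Phi_k .
\]
\end{lemma}
\begin{proof}
For $0<s\le\delta$, let $\mc R_s$ consist of all points $x(t)/s$ on closed-loop trajectories with $\|x(0)\|\le s$. This set lies between the two balls. Given $\xi\in\mc R_s$, fix a history ending at $s\xi$ and let $su$ be the next input of the policy. Then $\|u\|\le M$. Any fault may occur next, so
\begin{equation}\label{eq:scaled}
s^{-1}f(s\xi)+g(s\xi)\,\diag(\phi)u\in\mc R_s\quad\text{for all }\phi\in\Phi_k .
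\end{equation}
Put $\mc R:=\bigcap_{0<\sigma\le\delta}\mathrm{cl}\bigcup_{0<s\le\sigma}\mc R_s$. It is compact, lies between the two balls, and consists of the limits of sequences $\xi_i\in\mc R_{s_i}$ with $s_i\to0$. Given such a sequence, pass to a subsequence along which the inputs converge, and take the limit in \eqref{eq:scaled} for each $\phi$.
\end{proof}

\subsection{Two results from compressed sensing}

We use the following published results without proof.

\begin{lemma}[{\cite[Lemma 2.3]{FPRU}}]\label{lem:sets}
For integers $1\le s<q$ there is a family of at least $(q/(4s))^{s/2}$ subsets of $\{1,\dots,q\}$, each of size $s$, any two of which share fewer than $s/2$ elements.
\end{lemma}

\begin{lemma}[{\cite{Kashin,GG}; see \cite[Th.~1.1]{FPRU}}]\label{lem:kgg}
There is an absolute constant $C_0\ge1$ such that, for all integers $1\le r<p$, some $G\in\R^{r\times p}$ satisfies
\[
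\|z\|\le C_0\sqrt{\log(ep/r)/r}\;\|z\|_1\quad\text{for all }z\in\ker G .
\]
\end{lemma}

\section{Bounds on the number of spare actuators}\label{sec:bounds}

\subsection{From fault tolerance to a null space property}\label{sec:nsp}

Assume that \eqref{eq:sys} is $k$-tolerant, and that $A$ has a real eigenvalue $\lambda$ of modulus $a>1$ and geometric multiplicity $m$. Choose $W\in\R^{m\times n}$ with orthonormal rows and $WA=\lambda W$. With $\mc R$ as in Lemma~\ref{lem:inv}, define the norm
\[
h(y):=\max_{x\in\mc R}|y^\top Wx|\;\ge\;\|y\|,\qquad y\in\R^m .
\]
Actuators whose column in $WB$ vanishes do not appear in $WB\,\diag(\phi)u$. We drop them from the indexing, and write $D=[d_1,\dots,d_q]$, $q\le p$, for the remaining columns of $WB$.

Let $u$ be admissible at $x\in\mc R$. A total fault of the actuators in $S$ leaves the successor in $\mc R$, so
\begin{equation}\label{eq:basic}
\bigl|\,y^\top WAx+(D^\top y)_{S^c}^\top\,u\,\bigr|\le h(y)\quad\text{for all }y\in\R^m,\ |S|\le k .
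\end{equation}
This inequality is unchanged if $d_j$ is multiplied, and $u_j$ divided, by the same nonzero number.

\begin{lemma}\label{lem:nsp}
The subspace $\mc Z:=\{D^\top y\mid y\in\R^m\}\subseteq\R^q$ has dimension $m$. Moreover, there is an absolute norm $\|\cdot\|_*$ on $\R^q$ such that, with $\kappa=(a+1)/(a-1)$,
\begin{equation}\label{eq:nsp}
\|z_S\|_*\le(\kappa-1)\,\|z_{S^c}\|_*\quad\text{for all }z\in\mc Z,\ |S|\le k .
\end{equation}
\end{lemma}
\begin{proof}
Fix $y\ne0$ and put $z=D^\top y$. Let $x\in\mc R$ attain $h(y)$, and let $u$ be admissible at $x$. Since $|y^\top WAx|=a\,h(y)$, inequality \eqref{eq:basic} gives
\begin{equation}\label{eq:push}
(a-1)\,h(y)\le|z_{S^c}^\top u|\quad\text{for all }|S|\le k .
\end{equation}
In particular $z\neq0$, so $\dim\mc Z=m$. Now define, for $w\in\R^q$,
\begin{equation}\label{eq:nu}
\nu(w):=\max\Bigl\{\,\sum_{j\in T}|d_j^\top y'|\,|w_j| \;\Bigm|\; |T|\le k,\ h(y')\le1\Bigr\}.
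\end{equation}
This is an absolute norm, because no $d_j$ vanishes. Let $\|\cdot\|_*$ be its dual.

Every admissible input satisfies $\nu(u)\le2$. To see this, fix $T$ and $y'$ as in \eqref{eq:nu}, and split $T$ into $T_+$ and $T_-$ according to the sign of $(d_j^\top y')u_j$. Apply \eqref{eq:basic} to $y'$, once with $S=T_-$ and once with $S=T_+$. The two expressions inside the modulus lie in $[-1,1]$, and their difference is $\sum_{j\in T}|d_j^\top y'||u_j|$.

Hence \eqref{eq:push} yields $(a-1)h(y)\le2\|z_{S^c}\|_*$. On the other hand, \eqref{eq:nu} gives $z_S^\top w\le h(y)\nu(w)$ for every $w$, that is, $\|z_S\|_*\le h(y)$. Since $\kappa-1=2/(a-1)$, these two bounds prove \eqref{eq:nsp}.
\end{proof}

Condition \eqref{eq:nsp} is a null space property in which the spare actuators play the part of the measurements.

\subsection{Lower bounds}

The norm $\|\cdot\|_*$ depends on the controller, and need not treat the actuators symmetrically. The indicator vectors used in the $\ell_1$ packing argument of \cite{FPRU} may therefore fail to be separated once normalised. We replace them with the vectors supplied by the following form of Lozanovskii's factorisation \cite{Loz}, whose standard proof we include.

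\begin{lemma}\label{lem:loz}
Let $\|\cdot\|_*$ be an absolute norm and $I$ a nonempty index set. There is a vector $v$ supported on $I$ with $\|v\|_*=1$ and $\|v_T\|_*\ge|T|/|I|$ for all $T\subseteq I$.
\end{lemma}
\begin{proof}
Let $v$ maximise $\prod_{j\in I}v_j$ over the nonnegative vectors of the unit ball supported on $I$. Then $v_j>0$ on $I$ and $\|v\|_*=1$. For $T\ne\emptyset$, the vector $w=v_T/\|v_T\|_*$ is feasible. The derivative of $\sum_{j\in I}\log v_j$ in the direction $w-v$ is thus nonpositive. It equals $|T|/\|v_T\|_*-|I|$.
\end{proof}

\begin{lemma}\label{lem:pack}
Let $\mc Z\subseteq\R^q$ have dimension $m\ge1$ and satisfy \eqref{eq:nsp} for some absolute norm and some $\kappa>1$. Then $r_0:=q-m\ge k$. If $k\ge2$, then also
\begin{equation}\label{eq:pack}
r_0\ge\frac{k\log(1+m/k)}{12\log(1+4\kappa)}\qquad\text{and}\qquad q\le r_0(2\kappa+1)^{r_0-1}.
\end{equation}
\end{lemma}
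\begin{proof}
Let $[v]:=\min_{z\in\mc Z}\|v-z\|_*\le\|v\|_*$ be the norm of the quotient $\R^q/\mc Z$, which has dimension $r_0$. If $v$ is supported on $S$ with $|S|\le k$, then for every $z\in\mc Z$
\[
\|v\|_*\le\|(v-z)_S\|_*+\|z_S\|_*\le\|(v-z)_S\|_*+(\kappa-1)\|(v-z)_{S^c}\|_*\le\kappa\|v-z\|_* .
\]
Therefore
\begin{equation}\label{eq:quot}
[v]\ge\|v\|_*/\kappa\quad\text{for every $k$-sparse }v .
\end{equation}
Thus $\mc Z$ contains no nonzero $k$-sparse vector. As $\mc Z\ne\{0\}$, this forces $q>k$ and then $r_0\ge k$.

Let $k\ge2$ and $s:=\lfloor k/2\rfloor\ge k/3$. For each set $I$ in the family of Lemma~\ref{lem:sets}, take the vector $v^I$ of Lemma~\ref{lem:loz}. For $I\neq J$, the difference $v^I-v^J$ is $k$-sparse and
\[
\|v^I-v^J\|_*\ge\|v^I_{I\setminus J}\|_*\ge1/2 .
\]
By \eqref{eq:quot}, these vectors are $1/(2\kappa)$-separated in the unit ball of the quotient. The volume bound gives
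\[
(q/(4s))^{s/2}\le(1+4\kappa)^{r_0}.
\]
We have $q/(4s)\ge(1+m/k)/2$. If $1+m/k\ge4$, this is at least $(1+m/k)^{1/2}$, and the first inequality in \eqref{eq:pack} follows from $s\ge k/3$. If $1+m/k<4$, it follows from $r_0\ge k$.

For the second inequality, consider the $2q$ vectors $\pm e_j/[e_j]$. They lie on the unit sphere of the quotient. The difference of any two is $2$-sparse with $\|\cdot\|_*$-norm at least $1$, so they are $1/\kappa$-separated by \eqref{eq:quot}. The open balls of radius $1/(2\kappa)$ around them are disjoint and lie in the shell with radii $1\pm1/(2\kappa)$. Comparing volumes,
\[
2q\le(2\kappa+1)^{r_0}-(2\kappa-1)^{r_0}\le2r_0(2\kappa+1)^{r_0-1}. \qedhere
\]
\end{proof}

For one fault, \eqref{eq:quot} does not separate two actuators in the quotient. The next proof shows instead that, when $a>2$, no three actuators can be close together.

\begin{theorem}\label{thm:lower}
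Let \eqref{eq:sys} be $k$-tolerant, and let $A$ have a real eigenvalue of modulus $a>1$ and geometric multiplicity $m$. Then $r:=p-m\ge k$, and the following hold.
\begin{itemize}
\item[(a)] If $k\ge2$, then
\[
r\ge\frac{k\log(1+m/k)}{12\log\bigl(5+\frac8{a-1}\bigr)}\qquad\text{and}\qquad m\le r\Bigl(3+\frac4{a-1}\Bigr)^{r-1}.
\]
\item[(b)] If $k=1$ and $a>2$, then $m+1\le2\bigl(3+\frac{16}{a-2}\bigr)^r$. If in addition $m\ge2$, then $r\ge2$.
\end{itemize}
\end{theorem}
\begin{proof}
Since $r\ge r_0=q-m$, the bound $r\ge k$ and part (a) follow from Lemmas~\ref{lem:nsp} and~\ref{lem:pack}.

For (b), rescale the columns so that $\max\{|d_j^\top y|\mid h(y)\le1\}=1$ for all $j$. Then $\nu=\|\cdot\|_\infty$ and $\|\cdot\|_*=\|\cdot\|_1$. Admissible inputs satisfy $\|u\|_\infty\le2$, and $\|D^\top y\|_\infty\le h(y)$. Let $[\,\cdot\,]$ again be the quotient norm.

Suppose that three distinct indices, labelled $1,2,3$, satisfy $[e_1-e_3]\le\varepsilon$ and $[e_2-e_3]\le\varepsilon$ with $\varepsilon<1$. Set $y_3=0$, and for $i=1,2$ choose $y_i$ with $\|D^\top y_i-(e_i-e_3)\|_1\le\varepsilon$. Then
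\begin{equation}\label{eq:three}
\|D^\top(y_i-y_j)-(e_i-e_j)\|_1\le2\varepsilon\quad\text{for all }i,j\in\{1,2,3\}.
\end{equation}
Let $H:=\max_{i,j}h(y_i-y_j)$, so that $H\ge h(y_1)\ge1-\varepsilon$. Let $(i,j)$ attain $H$, and let $l$ be the third index. Choose $x\in\mc R$ with $|(y_i-y_j)^\top Wx|=H$, and $u$ admissible at $x$. Apply \eqref{eq:basic} to $y_i-y_l$ with $S=\{i\}$, and to $y_l-y_j$ with $S=\{j\}$. By \eqref{eq:three},
\[
|\lambda(y_i-y_l)^\top Wx-u_l|\le H+4\varepsilon,\qquad |\lambda(y_l-y_j)^\top Wx+u_l|\le H+4\varepsilon .
\]
The input $u_l$ cancels when the two expressions are added, leaving
\begin{equation}\label{eq:two}
aH\le2H+8\varepsilon .
\end{equation}
Hence $(a-2)(1-\varepsilon)\le8\varepsilon$, that is, $\varepsilon\ge\varepsilon_0:=(a-2)/(a+6)$.

It follows that each $e_j$ is at quotient distance less than $\varepsilon_0$ from at most one other coordinate vector. At least $q/2$ of them are therefore $\varepsilon_0$-separated, and all lie in the unit ball. The volume bound gives $q/2\le(1+2/\varepsilon_0)^{r_0}$. This is the first claim, since $q\ge m+1$ and $1+2/\varepsilon_0=3+16/(a-2)$.

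Finally, suppose that $m\ge2$ and $r=1$. Then $r_0=1$, $q\ge3$, and $\mc Z$ is a hyperplane containing no $e_j$. Its normal has no zero entry, so the columns can instead be rescaled to make $\mc Z=\mathbf 1^\perp$. We can now choose $y_1,y_2,y_3$ so that \eqref{eq:three} holds with $\varepsilon=0$. The derivation of \eqref{eq:two} then needs no bound on $u$, and gives $aH\le2H$ with $H>0$. This contradicts $a>2$.
\end{proof}

\begin{remark}
Part (a) survives an approximate multiplicity. Suppose that $W$ has $m$ orthonormal rows, $\lambda$ is real, $\|WA-\lambda W\|\le\omega$, and $a':=|\lambda|-\omega M>1$, with $M$ as in Definition~\ref{def:tol}. At a point $x$ attaining $h(y)$ we have $|y^\top WAx|\ge|\lambda|h(y)-\omega M\|y\|\ge a'h(y)$. Thus \eqref{eq:push}, and with it part (a), holds with $a'$ in place of $a$.
\end{remark}

\subsection{A layout for nonlinear drifts}

We now turn to sufficiency. For a constant input matrix $B$ with orthonormal rows, consider the static policy
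\begin{equation}\label{eq:policy}
u(x)\in\argmin\bigl\{\|u\|_{(k)} \bigm| Bu=-f(x)\bigr\},
\end{equation}
which is a convex program. It cancels the drift while relying as little as possible on any $k$ actuators. For fixed $a$, Lemma~\ref{lem:kgg} provides a suitable $B$. As $a\to1$, the bound \eqref{eq:L} allows far fewer than $k\log(n/k)$ spares, and we use the following estimate instead.

\begin{lemma}\label{lem:gauss}
Let $p\ge k$, $r\ge2k$ and $\Lambda\ge1$ satisfy $\binom pk\le\Lambda^r$. Put $\alpha=10^{-3}\Lambda^{-3}$ and $\beta=6\Lambda$. Then some $G\in\R^{r\times p}$ satisfies $\alpha\|v\|\le\|Gv\|\le\beta\|v\|$ for all $k$-sparse $v$.
\end{lemma}
\begin{proof}
Let $G$ have independent centred Gaussian entries of variance $1/r$. For a unit vector $v$, the variable $r\|Gv\|^2$ is chi-squared with $r$ degrees of freedom. Chernoff's bound gives, for $t>0$,
\[
\Pr(\|Gv\|\ge t)\le(\sqrt2\,e^{-t^2/4})^r,\qquad\Pr(\|Gv\|\le t)\le(\sqrt e\,t)^r .
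\]
For each support of size $k$, take a $\frac12$-net and an $\frac\alpha\beta$-net of the unit vectors with that support. By the volume bound and $k\le r/2$, they can be chosen with at most $5^{r/2}$ and $(3\beta/\alpha)^{r/2}$ points.

The probability that $\|Gv\|\ge3\Lambda$ somewhere on the first nets is at most $(\sqrt{10}\,\Lambda e^{-9\Lambda^2/4})^r<1/2$. The probability that $\|Gv\|\le2\alpha$ somewhere on the second nets is at most $(12e\Lambda^2\alpha\beta)^{r/2}=(0.072\,e)^{r/2}<1/2$. Fix $G$ outside both events. The first nets give $\|Gv\|\le\beta\|v\|$ for $k$-sparse $v$. The second nets then give $\|Gv\|\ge2\alpha-\beta(\alpha/\beta)=\alpha$ for $k$-sparse unit vectors.
\end{proof}

\begin{theorem}\label{thm:upper}
There is an absolute constant $C_1$ with the following property. For all $n,k\ge1$ and $a>1$ there are an integer
\begin{equation}\label{eq:upper}
r\le C_1a^2\Bigl(k+\frac{k\log(1+n/k)}{\log\bigl(2+\frac1{a-1}\bigr)}\Bigr),
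\end{equation}
a matrix $B\in\R^{n\times(n+r)}$ with orthonormal rows, and $\rho<1$, such that for every $f$ with $\|f(x)\|\le a\|x\|$ on $\R^n$ the policy \eqref{eq:policy} satisfies
\[
\|f(x)+B\,\diag(\phi)u(x)\|\le\rho\|x\|,\qquad\|u(x)\|_\infty\le\rho\|x\|
\]
for all $x\in\R^n$ and $\phi\in\Phi_k$.
\end{theorem}
\begin{proof}
Under \eqref{eq:policy}, the successor state is $-B(I-\diag(\phi))u$. Its norm is at most $\|u\|_{(k)}$, and so is $\|u\|_\infty$. It therefore suffices to find $B$ such that
\begin{equation}\label{eq:goal}
\min\{\|u\|_{(k)}\mid Bu=w\}\le\rho/a\quad\text{for all }\|w\|=1 .
\end{equation}
In both cases below we set $p=n+r$ and choose a matrix $G\in\R^{r\times p}$. The rows of $B$ are then any $n$ orthonormal vectors in $\ker G$, so that $BG^\top=0$.

\emph{Case 1: $a-1\ge10^{-18}$.} Let $r=\lceil4C_0^2a^2k\log(e(1+n/k))\rceil$. This satisfies \eqref{eq:upper}, because the denominator there is bounded by an absolute constant. Take $G$ from Lemma~\ref{lem:kgg}. By linear programming duality and $\|y\|=\|B^\top y\|$,
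\[
\min\{\|u\|_\infty\mid Bu=w\}=\max\{y^\top w\mid\|B^\top y\|_1\le1\}\le C_0\sqrt{\frac{\log(ep/r)}r}\le\frac1{2a\sqrt k},
\]
where we used $p/r\le1+n/k$. Since $\|u\|_{(k)}\le\sqrt k\|u\|_\infty$, condition \eqref{eq:goal} holds with $\rho=1/2$.

\emph{Case 2: $a-1<10^{-18}$.} Let
\[
\Lambda=(a-1)^{-1/16}\ge e^2,\qquad r=2k+\Bigl\lceil\frac{2k\log(1+n/k)}{\log\Lambda}\Bigr\rceil .
\]
This $r$ satisfies \eqref{eq:upper}, since $\log(2+\frac1{a-1})\le32\log\Lambda$. From $p\le r(1+n/k)$ and $er/k\le e^{r/k}$ we get
\[
\binom pk\le(ep/k)^k\le e^r(1+n/k)^k\le\Lambda^r .
\]
Take $G$ from Lemma~\ref{lem:gauss}, and put $\chi=\beta/\alpha=6000\Lambda^4$ and $\theta=1/(3\chi^2)$.

We compare two solutions of $Bu=w$. The first is the unit vector $v=B^\top w$. Let $S$ index its $k$ entries of largest modulus, and let $\sigma=\|v_{S^c}\|$. Then
\begin{equation}\label{eq:first}
\|v\|_{(k)}^2=1-\sigma^2 .
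\end{equation}
The second moves a little effort away from $S$. The columns of $G$ indexed by $S$ form a matrix with least singular value at least $\alpha$. So there is $\zeta\in\R^r$ with $\|\zeta\|\le1/\alpha$ such that $\eta=G^\top\zeta$ satisfies $\eta_S=v_S$. Moreover $B\eta=0$ and $\|\eta\|_{(k)}\le\beta\|\zeta\|\le\chi$. Put $v'=v-\theta\eta$. Splitting any set $T$ with $|T|\le k$ into $T\cap S$ and $T\setminus S$, we obtain
\begin{equation}\label{eq:second}
\|v'_T\|^2\le(1-\theta)^2+2\sigma^2+2\theta^2\chi^2\le1-\theta+2\sigma^2 .
\end{equation}
Averaging \eqref{eq:first} and \eqref{eq:second} with weights $2/3$ and $1/3$ eliminates $\sigma$:
\[
\min\{\|v\|_{(k)},\|v'\|_{(k)}\}\le\sqrt{1-\theta/3}\le1-\frac\theta6=1-\frac{\sqrt{a-1}}{6.48\cdot10^8}\le1-(a-1).
\]
Thus \eqref{eq:goal} holds with $\rho=a(2-a)<1$.
\end{proof}

\begin{remark}
The closed loop has the Lyapunov function $\|x\|^2$. If every actuator saturates at $\bar u$, the ball of radius $\bar u$ is invariant and no saturation occurs in it. We have not tried to optimise the numerical constants.
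\end{remark}

\subsection{Layouts for one or two faults, and the main result}

For the benchmark plant with one or two faults, a polyhedral Lyapunov function gives sharper results.

\begin{proposition}\label{prop:small}
Some $B\in\R^{n\times(n+r)}$ makes \eqref{eq:bench} $k$-tolerant, with a static policy, in each of the following cases:
\begin{itemize}
\item[(a)] $k=1$, $r=1$ and $a\le2$;
\item[(b)] $k=1$, $r\ge2$, $a>2$ and $n+r\le\bigl((a-1)/\sqrt{a(a-2)}\bigr)^{r-1}$;
\item[(c)] $k=2$, $r\ge2$ and $n+r\le(2(a-1))^{-(r-1)}$.
\end{itemize}
For every smaller growth factor, the same layout allows exponential convergence.
\end{proposition}
\begin{proof}
Suppose that $B$ has rank $n$ and that every $z=B^\top y$ satisfies
\begin{equation}\label{eq:l1}
(a-1)\|z_S\|_1\le\|z_{S^c}\|_1\quad\text{for all }|S|\le k ,
\end{equation}
or equivalently $\|z_S\|_1\le\|z\|_1/a$. Consider the norm
\[
V(x):=\min\{\|\xi\|_\infty\mid B\xi=x\}=\max\{y^\top x\mid\|B^\top y\|_1\le1\}.
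\]
For a growth factor $0<a'\le a$, choose $u$ with $Bu=-a'x$ and $\|u\|_\infty=a'V(x)$. The successor is $x^+=-B(I-\diag(\phi))u$. If $S$ is the set of faulty actuators and $z=B^\top y$ has $\|z\|_1\le1$, then $y^\top x^+\le\|z_S\|_1\|u\|_\infty$. Hence $V(x^+)\le(a'/a)V(x)$, and it only remains to arrange \eqref{eq:l1}.

For (a), take $B=[\,I_n\ \ {-\mathbf 1}\,]$. The entries of $z$ sum to zero, so $|z_i|\le\sum_{j\ne i}|z_j|$.

For (b) and (c), fix $\mu\in(0,1)$ and take a maximal family of unit vectors $c_j\in\R^r$ with $|c_i^\top c_j|\le\mu$ for $i\neq j$. The caps of angular radius $\psi=\arccos\mu$ around the points $\pm c_j$ cover the sphere. Each pair of caps has normalised measure
\[
\int_0^\psi\sin^{r-2}t\,dt\Big/\int_0^{\pi/2}\sin^{r-2}t\,dt\;\le\;\sin^{r-1}\psi ,
\]
as the substitution $\sin t=\sin\psi\,\sin t'$ in the numerator shows. The family thus has at least $(1-\mu^2)^{-(r-1)/2}$ members. If this number is at least $n+r$, keep $n+r$ of them, and let the rows of $B$ be $n$ independent solutions of $\sum_jz_jc_j=0$.

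In case (b), take $\mu=1/(a-1)$. Then $1-\mu^2=a(a-2)/(a-1)^2$, so the family is large enough. The inner product of $\sum_jz_jc_j=0$ with $c_i$ gives $|z_i|\le\mu\sum_{j\ne i}|z_j|$, which is \eqref{eq:l1}.

In case (c), the hypothesis forces $a<3/2$. Take $\mu=1-2(a-1)^2$. Then $1-\mu^2\le4(a-1)^2$, so the family is large enough. For $S=\{i,j\}$,
\[
\|z_{S^c}\|_1\ge\|z_ic_i+z_jc_j\|\ge\sqrt{(1-\mu)(z_i^2+z_j^2)}\ge(a-1)\|z_S\|_1 .
\]
This proves \eqref{eq:l1} for sets of size two, and hence for smaller sets.
\end{proof}

The subspace $\mathbf 1^\perp$ in case (a) is also the known exception to the compressed sensing lower bound at sparsity one \cite[Remark 2.5]{FPRU}. We can now assemble the main result.

\begin{theorem}\label{thm:main}
There is an absolute constant $C$ such that, for all $n,k\ge1$ and $a>a_k$,
\[
L(n,k,a)/37\;\le\;r^*(n,k,a)\;\le\;Ca^2L(n,k,a).
\]
In the remaining case $k=1$, $1<a\le2$, we have $r^*(n,1,a)=1$. For $n\ge2$ and $a>2$ we have $r^*(n,1,a)\ge2$.
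\end{theorem}
\begin{proof}
The last two statements follow from Proposition~\ref{prop:small}(a) and from Theorem~\ref{thm:lower} with $m=n$. Now let $\tau=1/(a-a_k)>0$.

\emph{Lower bound.} For $k\ge2$, we have $5+8\tau\le(2+\tau)^3$, so Theorem~\ref{thm:lower}(a) gives $L-k\le36r^*$. For $k=1$, we have $2(3+16\tau)\le(2+\tau)^4$, so Theorem~\ref{thm:lower}(b) gives $n+1\le(2+\tau)^{4r^*}$ and $L-1\le4r^*$. Adding $k\le r^*$ yields $L\le37r^*$ in both cases.

\emph{Upper bound.} For $k\ge2$, this is Theorem~\ref{thm:upper} with $f(x)=ax$. For $k=1$ and $\tau<100$, the same theorem gives $r^*\le7C_1a^2L$, because $\log(2+\tau)\le7\log2$.

For $k=1$ and $\tau\ge100$, put $b=(a-1)/\sqrt{a(a-2)}$. Then $b^2\ge\tau/3$, so $b\ge4$ and $b^4\ge2+\tau$. Let $r=1+\lceil2\log(1+n)/\log b\rceil\ge2$. The number $b^{(r-1)/2}$ is at least $1+n$, and also at least $2^{r-1}\ge r$. Hence $b^{r-1}\ge r(1+n)\ge n+r$, and Proposition~\ref{prop:small}(b) gives $r^*\le r\le8L$.
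\end{proof}

\section{Case study: PFTC for a sampled plant with identical modes}\label{sec:case}

Consider the plant $\dot x=\gamma x+B\,\diag(\phi)u$ with $\gamma>0$ and $n\ge2$. Suppose that input and fault are constant on each sampling interval of length $\Delta$. After rescaling $B$, the sampled model is \eqref{eq:bench} with $a=e^{\gamma\Delta}$.

\subsection{Admissible sampling period}

Let $\Delta_k(n,r)$ be the supremum of the periods for which some layout with $r$ spares is $k$-tolerant.

\begin{corollary}
We have $\Delta_1(n,1)=(\log2)/\gamma$. For $r\ge2$ and $n>r3^{r-1}$,
\[
\frac1{2(n+r)^{1/(r-1)}}\;\le\;e^{\gamma\Delta_2(n,r)}-1\;\le\;\frac4{(n/r)^{1/(r-1)}-3}.
\]
In particular, $\gamma\Delta_2(n,r)=\Theta(n^{-1/(r-1)})$ for fixed $r$ as $n\to\infty$.
\end{corollary}
\begin{proof}
The first claim follows from Theorem~\ref{thm:main}. The two inequalities are rearrangements of Proposition~\ref{prop:small}(c) and of the second bound in Theorem~\ref{thm:lower}(a).
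\end{proof}

With one fault and one spare, the admissible period does not depend on the size of the plant. With two faults and two spares, it shrinks like $1/n$, whatever the controller.

\subsection{Comparison with saturated linear gains}

The policy behind Proposition~\ref{prop:small}(a) is explicit. Append a zero to the state to form $\tilde x=(x,0)\in\R^{n+1}$, and apply
\begin{equation}\label{eq:mid}
u_j=-a\Bigl(\tilde x_j-\frac{\max_i\tilde x_i+\min_i\tilde x_i}2\Bigr),\qquad j=1,\dots,n+1 .
\end{equation}
Under any single fault, each step multiplies the range $\max_i\tilde x_i-\min_i\tilde x_i$ by at most $a/2$. The law is static and takes $O(n)$ operations to evaluate.

The laws $u=\sat(Kx)$ of \cite{MGPF} are linear near the origin. They need many more spares, even for permanent faults and however stability is certified.

\begin{proposition}
Let $B\in\R^{n\times(n+r)}$. If $aI+B\,\diag(\phi)K$ is Schur stable for $\phi=\mathbf 1$ and for each $\phi=\mathbf 1-e_j$, then $r>n(a-1)/2$.
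\end{proposition}
\begin{proof}
Let $F=aI+BK$ and $F_j=F-Be_je_j^\top K$. These real matrices are Schur stable, so
\[
0<\frac{\det(I-F_j)}{\det(I-F)}=1+e_j^\top K(I-F)^{-1}Be_j .
\]
Summing over $j$ and using $BK=-(I-F)-(a-1)I$ gives $0<r-(a-1)\,\trace\bigl((I-F)^{-1}\bigr)$. The trace exceeds $n/2$, because $\mathrm{Re}\,(1-\zeta)^{-1}>1/2$ for $|\zeta|<1$.
\end{proof}

For $n=1000$ and $a=1.5$, an exponentially stabilising saturated gain therefore needs at least $251$ spares, while \eqref{eq:mid} needs one. For fixed $a>2$, leaving the class of linear gains reduces the count to order $\log n$, and Theorem~\ref{thm:lower} shows that no causal policy improves on that order.

\subsection{Permanent faults}

Theorem~\ref{thm:lower} relies on the faults being intermittent. If $\phi$ is constant, a causal policy can wait one sample and then act on exact knowledge, so $k$ spares suffice locally.

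The logarithmic factor returns, however, if the actuators saturate and the recoverable region matters. Consider \eqref{eq:bench} with $B$ of rank $n$ and $\|u\|_\infty\le\bar u$. Suppose that the actuators in $S$ are permanently lost, and that $S$ is known. The state stays bounded exactly when $x(0)=-\sum_{t\ge0}a^{-t-1}B\,u(t)_{S^c}$. These initial states form a compact convex set $\mc N_S$ with support function $y\mapsto\bar u\|(B^\top y)_{S^c}\|_1/(a-1)$.

Fix $\vartheta\in(0,1)$. Requiring $\vartheta\mc N_\emptyset\subseteq\mc N_S$ for all $|S|\le k$ is then equivalent to \eqref{eq:nsp} for the range of $B^\top$, in the $\ell_1$ norm and with $\kappa=1/\vartheta$. For $k\ge2$, the classical $\ell_1$ case of Lemma~\ref{lem:pack} shows that retaining this fraction of the nominal region takes at least $k\log(1+n/k)/(12\log(1+4/\vartheta))$ spares.

\section{Conclusion}

For $n$ identical unstable modes with a bounded growth factor, we have determined up to a constant the number of spare actuators needed against $k$ intermittent faults. One spare handles one fault in every dimension while $a\le2$. Above that threshold, or with a second fault, the count grows logarithmically with $n$ for every causal controller. This limits any extension of the synthesis method of \cite{MGPF}, and static nonlinear policies reach the limit.

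The lower bounds concern repeated or nearly repeated real unstable modes, and say little about low-dimensional vehicles such as those simulated in \cite{MGPF}. Two questions remain open here: the dependence on $a$ as $a\to\infty$, where our bounds differ by a factor of order $a^2$, and an explicit construction of the layouts in Theorem~\ref{thm:upper}.

\end{document}
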